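# The Exact Minimax Mislabeling Exponent for Mixture Models with Arbitrary Factor Loadings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the clustering of $n$ observations in $\mathbb R^d$ whose noise contains a bounded number of latent factors. Tang, Jana and Fan obtained an exponentially small mislabeling rate, with an unspecified constant, when $n\gtrsim d\log^3n$ and the loadings dominate the centroids and are nearly perpendicular to them. We remove these conditions and find the optimal exponent. For Gaussian factors and isotropic Gaussian noise, with Mahalanobis separation $\Delta$, the minimax rate over all loading matrices is
$$\exp\Big\{-(1+o(1))\frac{\Delta^2}{8\Gamma}\Big\},\qquad \Gamma=\frac{(1+\sqrt{d/n})^2}{1+2\sqrt{d/n}},$$
and exact recovery has a sharp threshold at $\Delta^2=8\Gamma\log n$. This holds for every ratio $d/n$ and is attained in polynomial time. For general sub-Gaussian noise we prove an exponential rate with arbitrary loadings. Under a weaker form of the original assumptions we attain the oracle exponent $\Delta^2/8$.

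## 1 Introduction

### 1.1 Overview

High-dimensional measurements often share a few latent sources of variation. When the population also splits into groups, both the factors and the group centroids produce large eigenvalues. Spectral clustering cannot tell them apart and may partition the data along a factor.

Tang, Jana and Fan (2024), hereafter TJF, proposed Factor Adjusted Spectral Clustering (FASC), which discards the leading principal components before clustering. Their Theorem 1 bounds the mislabeling rate by $\exp(-c\,\overline{\mathsf{SNR}})$ and gives exact recovery when $\overline{\mathsf{SNR}}>C\log n$. Here $\overline{\mathsf{SNR}}$ is the smallest squared distance between centroids divided by the idiosyncratic variance. The theorem requires $n\gtrsim d\log^3n$. It also requires loadings that dominate the centroids, have a controlled condition number, and are nearly perpendicular to the centroids.

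This paper determines what is possible with no condition on the loadings. A toy example suggests the answer. Let $y=\pm1$, let $f$ and $\varepsilon$ be standard Gaussian, and consider
$$x=\big(\lambda(sy+f),\ bf\big)+\varepsilon,\qquad b\in\mathbb R^{d-1},\quad \|b\|^2=h,\quad\lambda\to\infty .$$
The first coordinate reveals $sy+f$, and the others help to subtract $f$. An oracle who knows $b$ has squared separation $4s^2(1+h)$. If $b$ must be learned from $n$ observations, $h$ is effectively replaced by $h^2/(h+d/n)$. The ratio of the two squared separations is largest at $h=\sqrt{d/n}$, where it equals $\Gamma$. We prove that this loss is unavoidable, and that no arrangement of boundedly many factors and clusters causes a larger one.

The contributions are as follows.

- With isotropic Gaussian noise, our algorithm attains the exponent $\Delta^2/(8\Gamma)$ for Gaussian factors, all loadings and all dimensions (Theorem 1). It needs only an upper bound on the number of factors.
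- No procedure has a better worst-case exponent or exact recovery threshold (Theorem 2).
- For general sub-Gaussian noise, an exponential rate still holds with arbitrary loadings (Theorem 4). In the setting of TJF we obtain the sharp constant $1/8$ and reduce the sample size requirement to $n\gg d/\overline{\mathsf{SNR}}$ (Theorem 5).

Sections 2 and 3 give the model and the method. Section 4 states the results, and Section 5 outlines the main argument. Complete proofs are in the supplementary material.

### 1.2 Related works

Without factors, spectral clustering attains the exponent $\Delta^2/8$ in moderate dimension (Löffler et al. 2021). For two symmetric clusters in any dimension, Ndaoud (2022) found the exponent $\Delta^4/\{8(\Delta^2+4d/n)\}$. Our lower bound borrows his combination of a Gaussian prior and revealed labels, with the prior placed on a loading vector.

For unknown covariance, Chen and Zhang (2021) attain $\Delta^2/8$ when $d=O(\sqrt n)$, and Huang and Gu (2025) obtain sharp exponents in high dimension. Both results assume a bounded condition number, which excludes strong factors. Davis et al. (2021) allow any covariance, but their polynomial-time method needs roughly $d^2$ samples.

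The closest work after TJF is Liu et al. (2026). They prove consistency in the same model without assuming that the factors dominate. They require the squared strengths of the factors and centroids to be at least of order $(1+d/n)d^\tau$ for some $\tau>0$, and the angle between the two spaces to be bounded below. Our Theorems 1 and 4 have neither requirement. The update in our Algorithm 4 is a variant of their refinement step.

Several other ingredients are known. The determinant criterion is due to Friedman and Rubin (1967), and our Mahalanobis updates are those of Chen and Zhang (2021). Labels are aligned as in Gao et al. (2017). Combining class means with principal components was proposed for supervised learning by Vogelstein et al. (2021). Donoho and Ghorbani (2018) study the worst-case loss of Fisher separation in spiked models, for plug-in rules built from one equivariant covariance estimate. Our problem is unsupervised, and our lower bound covers all procedures.

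## 2 Problem setup

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or spectral norm and $\sigma_k(A)$ for the $k$th singular value. $P_A$ is the projector onto a subspace $A$, or onto the column space of a matrix $A$. A centered vector $e$ is in $\mathsf{SG}(v)$ if $\mathbb E\exp(w^{\mathsf T}e)\le\exp(v\|w\|^2/2)$ for all $w$. The constants $c,C$ depend only on the fixed quantities in the assumptions. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, meaning $O(n^{-q})$ for every fixed $q$. Throughout,
$$t=\sqrt{d/n},\qquad \Gamma=\frac{(1+t)^2}{1+2t}\in\Big[\frac{1+t}2,\,1+t\Big],\qquad\delta=n^{-1/4}.$$

### 2.2 Mixture model with factor structure

We observe
$$x_i=\mu_{y_i}+Bf_i+\varepsilon_i\in\mathbb R^d,\qquad i\in[n],\quad B\in\mathbb R^{d\times r}.\tag{1}$$
The integers $K\ge2$ and $r\ge1$ are fixed, and $m=K+r$. The quantities $d,B,\mu_1,\dots,\mu_K,\sigma$ may depend on $n$ arbitrarily.

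**Assumption 1.** All labels, factors and noise vectors are mutually independent.

(a) The $y_i\in[K]$ are i.i.d., with $p_j=\mathbb P(y_i=j)\ge p_*$ for a constant $p_*>0$.

(b) The $f_i$ are i.i.d. and centered, with covariance $I_r$, and lie in $\mathsf{SG}(\kappa)$ for a constant $\kappa\ge1$.

(c) The $\varepsilon_i$ are centered and lie in $\mathsf{SG}(\sigma^2)$.

**Assumption 2 (The factors do not form clusters).** There is a constant $c_0>0$ such that $\mathbb P\{\operatorname{dist}(u^{\mathsf T}f_i,T)\ge c_0\}\ge c_0$ for every unit vector $u$ and every set $T$ of at most $K$ reals.

**Remark 1.** Assumption 1 is the distributional setting of TJF. Assumption 2 holds for every fixed factor law with a density. Some such condition is necessary when $B$ is unrestricted: if $y$ and $f$ are independent random signs, the law of $y\mu+fb+\varepsilon$ does not reveal which one is the label. It suffices to know an upper bound on $r$, since Gaussian factors with zero loadings can be appended.

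Put $\Sigma=BB^{\mathsf T}+\sigma^2I$. For a subspace $\mathcal V$ define
$$\Delta_{jl}^2(\mathcal V)=\max_{0\ne w\in\mathcal V}\frac{\{w^{\mathsf T}(\mu_j-\mu_l)\}^2}{w^{\mathsf T}\Sigma w}
=\min_{u\in\mathbb R^r}\Big\{\frac{\|P_{\mathcal V}(\mu_j-\mu_l+Bu)\|^2}{\sigma^2}+\|u\|^2\Big\}.\tag{2}$$
Both expressions equal the squared Mahalanobis distance in the model projected onto $\mathcal V$, the second by the Woodbury identity. Write $\Delta_{jl}=\Delta_{jl}(\mathbb R^d)$ and $\Delta=\min_{j\ne l}\Delta_{jl}$.

**Mislabeling rate.** The loss is $\mathcal M(\hat y,y)=n^{-1}\min_\tau\#\{i:\hat y_i\ne\tau(y_i)\}$, where $\tau$ ranges over the permutations of $[K]$.

## 3 Method: Mean Augmented Spectral Clustering (MASC)

MASC keeps all $m$ leading principal components and separates factors from clusters inside their span. It then enlarges the span by the estimated cluster means and clusters again.

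For a labeling $g$ of points $\xi_i$, let $\hat\nu_a$ be the mean of class $a$. Let $S(g)$ be the average of $(\xi_i-\hat\nu_{g_i})(\xi_i-\hat\nu_{g_i})^{\mathsf T}$. Call $g$ *linear* if $g_i=\arg\max_a(w_a^{\mathsf T}\xi_i+b_a)$ for some $w_a,b_a$, with ties going to the smallest index. If a step below is undefined, the output is arbitrary.

**Algorithm 1 (Determinant clustering).** Input: points $\xi_1,\dots,\xi_N$ in a space of dimension at most $m+K$.

1. On the first $\lceil\log^2n\rceil$ points, minimize $\det S(g)$ over linear labelings. Record the class means and $S=S(g)$.
2. Assign each of the $N$ points to the closest recorded mean in the norm $\|S^{-1/2}\cdot\|$.
3. Recompute the means and $S$ from these $N$ labels, and repeat step 2 once.

**Algorithm 2 (Cross-fitting).** Input: a sample, and a rule that maps data to a subspace.

1. Split the sample into $J=\lceil\log n\rceil$ nearly equal folds $I_1,\dots,I_J$.
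2. For each *window* $I_1\cup I_a$, $a\ge2$, apply the rule to the data outside the window. Project the window onto the resulting subspace and run Algorithm 1.
3. Permute the labels of each window to agree best on $I_1$ with those of $I_1\cup I_2$. Output the labels of $I_a$ from its window, and those of $I_1$ from $I_1\cup I_2$.

The *PCA rule* returns the span $\hat{\mathcal V}$ of the top $m$ right singular vectors of its data matrix, or $\mathbb R^d$ if $d\le m$.

**Algorithm 3 (MASC).** Run Algorithm 2 with the following rule, which uses only the data passed to it.

1. Obtain preliminary labels $\tilde y_i$ by running Algorithm 2 with the PCA rule.
2. Return $\hat{\mathcal V}+\operatorname{span}\{\sum_{i:\tilde y_i=a}x_i:a\in[K]\}$.

**Remark 2.** A linear labeling in Algorithm 1 is determined by the signs of $O(\log^2n)$ linear forms in a bounded number of variables. These sign patterns can be enumerated in polylogarithmic time. MASC therefore costs $O(\log^2n)$ rank-$m$ singular value decompositions and $nd(\log n)^{C}$ further operations.

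## 4 Theory

### 4.1 Main results

**Theorem 1.** *Let Assumptions 1 and 2 hold with $\varepsilon_i\sim\mathcal N(0,\sigma^2I_d)$, and let $\Delta^2/\Gamma\to\infty$. Then MASC satisfies*
$$\mathbb E\,\mathcal M(\hat y,y)\le\exp\Big\{-(1-o(1))\frac{\Delta^2}{8\kappa\Gamma}\Big\}+n^{-\omega(1)}.$$
*In particular, $\mathbb P(\mathcal M=0)\to1$ if $\Delta^2\ge(8+\eta)\kappa\Gamma\log n$ for a fixed $\eta>0$.*

Gaussian factors have $\kappa=1$. Let $\Theta(\Delta)$ be the class of models (1) with standard Gaussian factors and noise, $p_j=1/K$, and separation at least $\Delta$. Put $\Lambda=\Delta^2/(8\Gamma)$.

**Theorem 2.** *Let $d=d_n$ be arbitrary.*

*(a) If $\Lambda\to\infty$ and $\Lambda=O(\log n)$, then $\inf_{\hat y}\sup_{\Theta(\Delta)}\mathbb E\,\mathcal M\ge e^{-(1+o(1))\Lambda}$.*

*(b) If $\Lambda\le(1-\eta)\log n$ for a fixed $\eta\in(0,1)$, then $\sup_{\hat y}\inf_{\Theta(\Delta)}\mathbb P(\mathcal M=0)\to0$.*

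**Corollary 3.** *In the range of Theorem 2(a), the minimax risk over $\Theta(\Delta)$ is $e^{-(1+o(1))\Lambda}$. The sharp threshold for exact recovery is $\Delta^2=8\Gamma\log n$. MASC attains both.*

Thus one unknown factor already changes the answer. At $d=n$ the threshold is $\frac{32}3\log n$, against $8\log n$ without factors. For $d\gg n\log n$ it is asymptotic to $4\sqrt{d/n}\,\log n$, against $4\sqrt{2d\log n/n}$ in the model of Ndaoud (2022).

### 4.2 Extension to general noise

**Theorem 4.** *Let Assumptions 1 and 2 hold with $\sigma$ known. Add independent $\mathcal N(0,\sigma^2I_d)$ vectors to the data, and run Algorithm 2 with the PCA rule. If $\Delta^2\ge C(1+d/n)$, then*
$$\mathbb E\,\mathcal M\le\exp\{-c\Delta^2/(1+d/n)\}+n^{-\omega(1)}.$$

Theorems 1 and 4 cover pervasive, weak and disproportionate loadings alike. For the last case, Corollary 5 of TJF required $n\gtrsim d^3\log^3n$.

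### 4.3 Extension to models with dominant factors

In the setting of TJF, the geometry identifies the clusters. Neither Assumption 2 nor knowledge of $\sigma$ is then needed. Let $\mu_*^2=\|\mathbb E\mu_{y_i}\mu_{y_i}^{\mathsf T}\|$.

**Assumption 3.** For a constant $c_1>0$ and a sufficiently small constant $\gamma>0$,
$$\sigma_r(B)^2\ge3\mu_*^2,\qquad\min_{j\ne l}\|\mu_j-\mu_l\|\ge c_1\mu_*,\qquad\max_j\|P_B\mu_j\|\le\gamma\mu_* .$$

**Algorithm 4 (Iterated factor adjustment).** Run Algorithm 2 with the PCA rule, replacing Algorithm 1 by the following steps.

1. Project out the top $r$ right singular vectors of the matrix with rows $\xi_i$. Let $g$ be a $K$-means labeling of the result, with cost at most twice the optimum.
2. Repeat $\lceil\log_2n\rceil+1$ times: let $Q$ project out the top $r$ eigenvectors of $S(g)$, and set $g_i=\arg\min_a\|Q(\xi_i-\hat\nu_a)\|$.

**Theorem 5.** *Under Assumptions 1 and 3, if $\Delta^2/(1+d/n)\to\infty$, Algorithm 4 satisfies*
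$$\mathbb E\,\mathcal M\le\exp\{-(1-o(1))\Delta^2/8\}+n^{-\omega(1)}.$$
*If also $\Delta^2\ge(8+\eta)\log n$ for a fixed $\eta>0$, then $\mathbb P(\mathcal M=0)\to1$.*

**Remark 3.** The assumptions of TJF imply Assumption 3 when their perpendicularity constant is small, as their proof takes it to be. Under Assumption 3, (2) gives $\Delta^2\ge(1-4\gamma^2/c_1^2)\overline{\mathsf{SNR}}$. Theorem 5 holds along every sequence of models, so it also has a form for bounded separation. For fixed $\eta,q>0$, the bound $e^{-(1-\eta)\Delta^2/8}+n^{-q}$ holds once $n$ and $\Delta^2/(1+d/n)$ exceed a constant. This strengthens both guarantees in Theorem 1 of TJF. For Gaussian data, $\Delta^2/8$ is the exponent of the Bayes rule that knows all parameters.

## 5 Proof sketch of Theorem 1

**First phase (clustering inside a subspace).** Algorithm 1 is invariant under invertible linear maps, so the size of the loadings does not affect it. It attains the oracle exponent of whatever subspace it is given.

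**Lemma 6.** *Let Assumptions 1(a), 1(b) and 2 hold. Let each noise vector be the sum of an $\mathcal N(0,\sigma^2I)$ vector and an independent centered $\mathsf{SG}(\sigma^2)$ vector. Suppose that each subspace in Algorithm 2 has dimension at most $m+K$ and satisfies $\Delta_{jl}(\mathcal V)\ge D_{jl}$ w.o.p. Here the $D_{jl}$ are deterministic, $D_{jj}=0$, and $D=\min_{j\ne l}D_{jl}\ge C$.*

*(a) W.o.p., after a permutation of the labels, $n^{-1}\sum_iD^2_{y_i\hat y_i}\le C/D^2$.*

*(b) $\mathbb E\,\mathcal M\le e^{-cD^2}+n^{-\omega(1)}$.*

*(c) If the second noise summand is zero and $D\to\infty$, then (b) holds with $c=(1-o(1))/(8\kappa)$.*

**Second phase (finding a subspace that preserves separation).** We turn this into a regression problem. For $\phi:[K]\to\mathbb R$, let
$$R(w)=\mathbb E\{\phi(y)-w^{\mathsf T}x\}^2,\qquad R^*=\min_wR(w),$$
where $(x,y)$ is a fresh observation. Let $X$ be the $n\times d$ data matrix.

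**Lemma 7.** *Let Assumption 1 hold with $\mathcal N(0,\sigma^2I)$ noise, and fix $\phi$. The following hold w.o.p.*

*(a) $\min_{w\in\hat{\mathcal V}}R(w)\le C\Gamma R^*$.*

*(b) Simultaneously for all $\tilde\phi\in\mathbb R^n$,*
$$\min_{w\in\hat{\mathcal V}+\mathbb RX^{\mathsf T}\tilde\phi}\sqrt{R(w)}\le(1+o(1))\sqrt{\Gamma R^*}+C\Big\{\frac1n\sum_i(\tilde\phi_i-\phi(y_i))^2\Big\}^{1/2}.$$

Part (a) makes the preliminary labels accurate. Part (b) is uniform in $\tilde\phi$, so it applies to those labels even though they depend on $X$. Its proof constructs approximate eigenvectors of $XX^{\mathsf T}$ whose errors do not grow with $\|B\|$.

## 6 Conclusion

In the worst case, unknown Gaussian factors divide the mislabeling exponent by exactly $\Gamma$, and this rate is attainable in polynomial time. Particular loadings can be easier, as Theorem 5 shows. The constant $\Gamma$ is established here for isotropic Gaussian noise and fixed $K,r$. The sharp constant for general noise with arbitrary loadings, and the case of growing $r$, remain open.

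# Supplementary material

We write $x_i=Wz_i+\varepsilon_i$, where
$$W=[\sqrt{p_1}\mu_1,\dots,\sqrt{p_K}\mu_K,B],\qquad z_i=\big((\mathbf 1\{y_i=j\}/\sqrt{p_j})_{j\le K},\,f_i\big),\qquad\mathbb Ez_iz_i^{\mathsf T}=I_m .$$
Every training sample in the algorithms has size $(1-o(1))n$, which changes $\Gamma$ by a factor $1+o(1)$. We denote its size by $n$ as well. There are $O(\log^2n)$ windows in total, so union bounds preserve overwhelming probability.

We use four standard facts. See Vershynin (2018) and, for the Gaussian bound, Davidson and Szarek (2001).

- **(F1)** An average of at least $n^{0.9}$ independent random matrices of bounded size, with bounded moments of every order, is within $\delta$ of its mean w.o.p. This follows from Rosenthal's and Markov's inequalities.
- **(F2)** The singular values of an $a\times b$ standard Gaussian matrix, $a\ge b$, lie within $\sqrt b+x$ of $\sqrt a$ with probability at least $1-2e^{-x^2/2}$. An $n\times d$ matrix with independent centered $\mathsf{SG}(\sigma^2)$ rows has norm at most $C\sigma(\sqrt n+\sqrt d)$ w.o.p.
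- **(F3)** For $N$ independent points and a class of sets of bounded VC dimension, all empirical frequencies are within any fixed constant of their means with probability at least $1-Ce^{-cN}$.
- **(F4)** If $e\in\mathsf{SG}(v)$ has bounded dimension, then $\mathbb P(\|e\|\ge x\sqrt v)\le e^{-(1-o(1))x^2/2}$ as $x\to\infty$. This follows from a net argument.

## A Proof details of Theorem 1

Fix $j\ne l$. Put $w^*=\Sigma^{-1}(\mu_j-\mu_l)/\Delta_{jl}^2$ and $\phi(a)=w^{*\mathsf T}\mu_a$. Then
$$\phi(j)-\phi(l)=1,\qquad R^*\le R(w^*)=\Delta_{jl}^{-2},\qquad|\phi(a)-\phi(b)|\le\Delta_{ab}/\Delta_{jl}.$$
Also $R(w)=\sum_ap_a(\phi(a)-w^{\mathsf T}\mu_a)^2+w^{\mathsf T}\Sigma w$. Thus $R(w)\le\rho$ gives $w^{\mathsf T}(\mu_j-\mu_l)\ge1-C\sqrt\rho$ and $w^{\mathsf T}\Sigma w\le\rho$. By (2),
$$\min_{w\in\mathcal V}R(w)\le\rho=o(1)\quad\Longrightarrow\quad\Delta_{jl}^2(\mathcal V)\ge(1-o(1))/\rho.\tag{3}$$

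By Lemma 7(a) and (3), Lemma 6 applies to the preliminary labels with $D_{ab}=c\Delta_{ab}/\sqrt\Gamma$ for all $a,b$. Hence, w.o.p. and after a permutation,
$$\frac1n\sum_i\{\phi(\tilde y_i)-\phi(y_i)\}^2\le\frac1{n\Delta_{jl}^2}\sum_i\Delta_{y_i\tilde y_i}^2\le\frac{C\Gamma^2}{\Delta^2\Delta_{jl}^2}=o\Big(\frac{\Gamma}{\Delta_{jl}^2}\Big).$$
The subspace $\mathcal V$ returned by the MASC rule contains $\hat{\mathcal V}$ and $\sum_i\phi(\tilde y_i)x_i$. Lemma 7(b) and (3) therefore give $\Delta_{jl}^2(\mathcal V)\ge(1-o(1))\Delta_{jl}^2/\Gamma$ w.o.p. Lemma 6(c) yields the risk bound. Exact recovery follows from $\mathbb P(\mathcal M>0)\le n\,\mathbb E\,\mathcal M$. ∎

## B Technical results

### B.1 Proof of Lemma 6

Fix a window of size $N$ and condition on its subspace, which is independent of the window. By invariance we may use coordinates in which the restriction of $\Sigma$ is the identity. Then
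$$\xi_i=\nu_{y_i}+e_i,\qquad\|\nu_j-\nu_l\|=\Delta_{jl}(\mathcal V)\ge D_{jl},\qquad e_i\in\mathsf{SG}(2\kappa).$$
In case (c), $e_i\in\mathsf{SG}(\kappa)$ and $\operatorname{cov}(e_i)=I$.

For a unit vector $w$, either the factor part or the Gaussian noise part of $w^{\mathsf T}e_i$ has variance at least $1/2$. Both parts have the property in Assumption 2 after standardization. Conditioning on all other summands gives $\mathbb P\{\operatorname{dist}(w^{\mathsf T}\xi_i,T)\ge c\}\ge c$ whenever $|T|\le K$. Now apply (F3), taking for $T$ the projected class means. W.o.p.,
$$S(g)\succeq cI\quad\text{for every labeling }g,\tag{4}$$
both on the window and on the subsample used in step 1.

The following also hold w.o.p.

- Each cluster occupies a fraction at least $p_*/2$ of the subsample, of the window and of $I_1$.
- On the subsample, the average of $\|e_i\|^2$ is at most $C$, by Bernstein's inequality.
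- On the window, the average of $\|e_i\|^4$ is at most $C$. The averages of $e_i\mathbf 1\{y_i=j\}$ and $e_ie_i^{\mathsf T}$ are within $\delta$ of their means.

*Step 1.* The labeling by the nearest $\nu_a$ is linear, and its $S$ has trace at most the average of $\|e_i\|^2$. So the minimizer has $\det S\le C$, and (4) gives $S\preceq CI$. The subsample average of $\|\nu_{y_i}-\hat\nu_{g_i}\|^2$ is then at most $C$. Hence each $\nu_j$ is within $C$ of a fitted mean, and these means are distinct because $D$ is large. After relabeling,
$$cI\preceq S\preceq CI,\qquad\max_j\|\hat\nu_j-\nu_j\|\le C.\tag{5}$$

*Step 2.* Under (5), the new labels satisfy $\|\xi_i-\hat\nu_{g_i}\|\le C\|\xi_i-\hat\nu_{y_i}\|$. Since $D$ is large,
$$g_i\ne y_i\quad\Longrightarrow\quad\|e_i\|\ge c\|\nu_{g_i}-\nu_{y_i}\|\ge cD.\tag{6}$$
The fourth moment bound gives
$$\frac1N\#\{g_i\ne y_i\}\le\frac C{D^4},\qquad\frac1N\sum_{i:g_i\ne y_i}\big(\|e_i\|^2+\|\nu_{g_i}-\nu_{y_i}\|^2\big)\le\frac C{D^2}.\tag{7}$$

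*Step 3.* By (7) and Cauchy–Schwarz, the recomputed means are within $C(D^{-1}+\delta)$ of the $\nu_j$. The residuals $\xi_i-\hat\nu_{g_i}$ then differ from $e_i$ by $C(D^{-1}+\delta)$ in root mean square. Thus
$$\Big\|S-\frac1N\sum_ie_ie_i^{\mathsf T}\Big\|\le C(D^{-1}+\delta).$$
Together with (4) this restores (5), so (6) and (7) hold for the final labels. In case (c) we have $S=I+o(1)$ and $\hat\nu_j=\nu_j+o(1)$. A final error then forces $\|e_i\|\ge(1/2-o(1))D$.

By (7), each window mislabels only a small fraction of every cluster in $I_1$. The alignment step therefore selects the correct permutations. Summing (7) over the windows proves (a). Applying (F4) to the two lower bounds on $\|e_i\|$ proves (b) and (c). ∎

### B.2 A basis adapted to the noise

The next lemma is the block bidiagonalization of a Gaussian matrix, as in the band models of Bloemendal and Virág (2016).

**Lemma 8.** *Let $t\ge1/\log n$ and $L=\lceil\log_2n\rceil$. Let $E\in\mathbb R^{n\times(d-m)}$ have i.i.d. $\mathcal N(0,1/n)$ entries, and let $q_0,\dots,q_m$ be orthonormal and independent of $E$. W.o.p. there are orthonormal families $\{q_k^j:0\le k\le m,\,0\le j\le L+1\}$ and $\{v_k^j:0\le k\le m,\,1\le j\le L+1\}$ such that $q_k^0=q_k$ and, with $v_k^0=0$,*
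$$\|E^{\mathsf T}q_k^j-v_k^j-tv_k^{j+1}\|\le\delta,\qquad\|Ev_k^{j+1}-tq_k^j-q_k^{j+1}\|\le\delta\qquad(0\le j\le L).$$

*Proof.* Start with $Q_0=[q_0,\dots,q_m]$. For $j=0,\dots,L$, perform two operations.

1. Project $E^{\mathsf T}Q_j$ off $V_1,\dots,V_j$, and write the polar decomposition of the result as $V_{j+1}A_j$.
2. Project $EV_{j+1}$ off $Q_0,\dots,Q_j$, and write the polar decomposition of the result as $Q_{j+1}A'_{j+1}$.

Before each operation, $E$ has been revealed only through products with earlier blocks. Its restriction to their orthogonal complements is conditionally Gaussian with unchanged variance. The two projected matrices are therefore Gaussian with $m+1$ columns, in dimensions $d-O(L)$ and $n-O(L)$. By (F2), w.o.p. $\|A_j-tI\|\le\delta$ and $\|A'_{j+1}-I\|\le\delta$.

By construction, $E^{\mathsf T}Q_j$ lies in the span of $V_1,\dots,V_{j+1}$, and $EV_j$ lies in the span of $Q_0,\dots,Q_j$. So $Q_j^{\mathsf T}EV_i=0$ unless $i\in\{j,j+1\}$. With $V_0=0$, this gives
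$$E^{\mathsf T}Q_j=V_jA'_j+V_{j+1}A_j,\qquad EV_{j+1}=Q_jA_j+Q_{j+1}A'_{j+1}.$$
Take the columns of $Q_j$ and $V_j$. ∎

### B.3 Proof of Lemma 7

**Reduction.** Scale so that $\sigma=1$, and assume $d>m$, since otherwise $\hat{\mathcal V}=\mathbb R^d$. Rotate so that the columns of $W$ lie in the first $m$ coordinates, which we mark by a prime. Write
$$X/\sqrt n=[Y,E],\qquad a=(\phi(y_i))_i/\sqrt n,\qquad\tilde a=\tilde\phi/\sqrt n,$$
where $Y$ has $m$ columns. The Gaussian matrix $E$ is independent of $(a,Y)$.

The variable $s\phi(y)-w'^{\mathsf T}x'$ is a linear form in $(z,\varepsilon')$, which has second moment matrix $I_{2m}$. By (F1), w.o.p. for all $s\in\mathbb R$ and $w'\in\mathbb R^m$,
$$\|sa-Yw'\|^2=(1\pm\delta)\,\mathbb E\{s\phi(y)-w'^{\mathsf T}x'\}^2\ge(1-\delta)\|w'\|^2.\tag{8}$$
Write $YY^{\mathsf T}=\sum_{k=1}^m\ell_kq_kq_k^{\mathsf T}$ and $a=\sum_{k=0}^m\alpha_kq_k$, with $q_0,\dots,q_m$ orthonormal and $\alpha_0\ge0$. By (8),
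$$\alpha_0^2\le(1+\delta)R^*,\qquad h_k:=\ell_k-1+2\delta>0 .$$
In (8), take $s=1$ and let $w'$ have coordinates $\sqrt{\ell_k}\,\alpha_k/h_k$ in the right singular basis of $Y$. Weakening $1-\delta$ to $1-2\delta$ and rearranging gives
$$(1-2\delta)\sum_{k=1}^m\alpha_k^2/h_k\le\alpha_0^2.\tag{9}$$

For $u\in\mathbb R^n$ define
$$\Psi(u)=\big(\|a-YY^{\mathsf T}u\|^2+\|E^{\mathsf T}u\|^2\big)^{1/2}.$$
By (8), $R(X^{\mathsf T}u/\sqrt n)\le\Psi(u)^2/(1-\delta)$. Let $\hat{\mathcal U}$ be the top-$m$ eigenspace of $M=YY^{\mathsf T}+EE^{\mathsf T}$, so that $X^{\mathsf T}\hat{\mathcal U}=\hat{\mathcal V}$. It remains to make $\Psi$ small on $\hat{\mathcal U}$ and on $\hat{\mathcal U}+\mathbb R\tilde a$.

**Stability.** Put $\Pi=I-P_{\hat{\mathcal U}}$. By (F2), w.o.p.
$$\|E\|\le1+t+\delta,\qquad\|EE^{\mathsf T}-t^2I\|\le C(1+t).$$
By Weyl's inequalities, the eigenvalues of $M$ on the range of $\Pi$ lie between the extreme eigenvalues of $EE^{\mathsf T}$. Hence
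$$\|YY^{\mathsf T}\Pi\|\le\|(M-t^2I)\Pi\|+\|EE^{\mathsf T}-t^2I\|\le C(1+t).$$
For any $u,u_0$, the vector $u-\Pi(u-u_0)$ lies in $\hat{\mathcal U}+u_0$. Therefore
$$\min_{\hat{\mathcal U}+u_0}\Psi\le\Psi(u)+C(1+t)\|\Pi(u-u_0)\|.\tag{10}$$
Since $M$ commutes with $\Pi$, we also have, for every $v$ and every $\lambda>\|E\|^2$,
$$\|\Pi v\|\le\|(M-\lambda I)v\|/(\lambda-\|E\|^2).\tag{11}$$

**Part (a).** Put
$$\theta=\frac1{1+2t},\qquad b_k=\frac{\alpha_k}{1+\max(h_k,2t)},\qquad u=\sum_{k\ge1}b_kq_k .$$
Since $b_k^2\le\theta\alpha_k^2/h_k$, (9) gives $\|u\|^2\le2\theta\alpha_0^2$. If $h_k\le2t$, then $(\alpha_k-\ell_kb_k)^2\le\alpha_k^2\le2t\alpha_k^2/h_k$. Otherwise $\alpha_k-\ell_kb_k=2\delta b_k$. So $\Psi(u)^2\le C(1+t)\alpha_0^2$, and (10) with $u_0=0$ proves (a).

**Part (b) for $t<1/\log n$.** Put $\eta=(\log n)^{-1/2}$ and $u=\sum_{k:h_k\ge\eta}(\alpha_k/\ell_k)q_k$. By (9), the coefficients of $u$ are $O(\alpha_0)$, and $\sum_{k:h_k<\eta}\alpha_k^2\le2\eta\alpha_0^2$. W.o.p. $\|E^{\mathsf T}q_k\|\le t+\delta\le2\eta^2$. Thus $\Psi(u)\le(1+o(1))\alpha_0$.

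For $h_k\ge\eta$ we have $\|(M-\ell_kI)q_k\|=\|EE^{\mathsf T}q_k\|\le C\eta^2$ and $\ell_k-\|E\|^2\ge\eta/2$. So (11) gives $\|\Pi u\|\le C\eta\alpha_0$. Now apply (10) with $u_0=0$.

**Part (b) for $t\ge1/\log n$.** Use the bases of Lemma 8. Let $\mathcal A=\{k\ge1:h_k>2t\}$. For $k\in\mathcal A$ put
$$\rho_k=t/h_k<\tfrac12,\qquad\chi_k=\sum_{j=0}^L\rho_k^jq_k^j,\qquad\gamma_k=b_k-\theta\alpha_k=-\theta\alpha_k\frac{h_k-2t}{1+h_k}.$$
We apply (10) with
$$u=\theta a+\sum_{k\in\mathcal A}\gamma_k\chi_k,\qquad u_0=\theta\tilde a .$$
Note that $q_k^{\mathsf T}u=b_k$ for every $k\ge1$. For $k\in\mathcal A$ we have $|\gamma_k|\le\theta|\alpha_k|$ and, by (9), $|\alpha_k|/h_k\le\alpha_0/\sqrt t$.

*The projection term.* Fix $k\in\mathcal A$ and drop the subscript. Up to errors $O(\delta(1+t))$, Lemma 8 gives
$$Mq^0=(1+t^2+h)q^0+tq^1,\qquad Mq^j=tq^{j-1}+(1+t^2)q^j+tq^{j+1}\quad(1\le j\le L).$$
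Here $YY^{\mathsf T}q^j=0$ exactly for $j\ge1$, so the errors do not depend on $\|Y\|$. Put $\lambda=1+t^2+h+t\rho$. Summing with weights $\rho^j$, and using $t/\rho=h$ and $\rho^L\le1/n$, gives $\|(M-\lambda I)\chi\|\le C\delta(1+t)$.

Moreover, $\lambda-(1+t)^2=h(1-\rho)^2\ge h/4$ and $\delta(1+t)=o(h)$. So (11) gives $\|\Pi\chi\|\le C\delta(1+t)/h$. Consequently
$$(1+t)\|\Pi(u-u_0)\|\le\|a-\tilde a\|+\frac{C\delta(1+t)\alpha_0}{\sqrt t}=\|a-\tilde a\|+o(\sqrt\Gamma\,\alpha_0).\tag{12}$$

*The main term.* In $\Psi(u)$, replace $\ell_k$ by $1+h_k$ and $E^{\mathsf T}q_k^j$ by $v_k^j+tv_k^{j+1}$. This changes $\Psi(u)$ by at most
$$C\delta\Big(\alpha_0+\sum_k|b_k|+\sum_{k\in\mathcal A}|\gamma_k|\rho_k\Big)\le C\delta(1+t^{-1/2})\alpha_0=o(\alpha_0).$$
After the replacement, different indices $k$ contribute orthogonally to $\Psi(u)^2$. There are three cases.

- The index $k=0$ contributes $(1+\theta^2t^2)\alpha_0^2$.
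- An index with $h=h_k\le2t$ contributes
$$\theta^2\{(2t-h)^2+t^2\}\alpha_k^2=\theta^2\{2t^3+(h-t)^2(h-2t)\}\frac{\alpha_k^2}h\le2\theta^2t^3\frac{\alpha_k^2}h .$$
- For $k\in\mathcal A$, the $q_k$ component of the residual vanishes. Use $t+\rho=\rho(1+h)$. The coefficient of $v_k^1$ is $tb_k+\rho\gamma_k=2\theta t\rho\alpha_k$. For $j\ge2$, the coefficient of $v_k^j$ is at most $|\gamma_k|(t+\rho)\rho^{j-1}=\theta t(1-2\rho)\rho^{j-1}|\alpha_k|$ in absolute value. The contribution is therefore at most
$$\theta^2t^3\Big\{4\rho+\frac{\rho(1-2\rho)^2}{1-\rho^2}\Big\}\frac{\alpha_k^2}h\le\theta^2t^3\{4\rho+2(1-2\rho)\}\frac{\alpha_k^2}h=2\theta^2t^3\frac{\alpha_k^2}h .$$

Summing and using (9),
$$\Psi(u)^2\le(1+o(1))(1+\theta^2t^2+2\theta^2t^3)\alpha_0^2=(1+o(1))\Gamma\alpha_0^2 .$$
Together with (10) and (12), this proves (b). ∎

## C Proof of Theorem 2

The classes $\Theta(\Delta)$ decrease with $\Delta$, so in (b) we may also assume $\Lambda\to\infty$.

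**The prior.** Let $d'=d-1$. Put $h=t$ if $t\ge1/\log n$, and $h=0$ otherwise. Set $s^2=(1+2\delta)\Delta^2/\{4(1+h)\}$, so that
$$\frac{s^2}2\Big(1+\frac h{1+h}\Big)=(1+o(1))\Lambda.\tag{13}$$
Draw $b\sim\mathcal N(0,(h/d')I_{d'})$, with $b=0$ if $h=0$. Let $B$ have first column $(\lambda,b)$ and all other columns zero, and let $\mu_j=(\lambda(2j-3)s,0,\dots,0)$. The squared separation is
$$\frac{4s^2\lambda^2(1+\|b\|^2)}{1+\lambda^2+\|b\|^2}\longrightarrow4s^2(1+\|b\|^2)\qquad(\lambda\to\infty).$$
This limit exceeds $\Delta^2$ whenever $\|b\|^2\ge(1-\delta)h$, which holds w.o.p.

For fixed $n$, divide the first coordinate by $\lambda$ and let $\lambda\to\infty$. The joint law of labels and data converges in total variation to that of the experiment
$$u_i=(2y_i-3)s+f_i,\qquad v_i=bf_i+\varepsilon_i\in\mathbb R^{d'},$$
with scalar factors $f_i$. Indeed, given $b$ and the labels, the laws are nondegenerate Gaussians with converging parameters. It therefore suffices to prove the bounds for the Bayes risk in this experiment.

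**Revealing side information.** Call $i$ *ambiguous* if $y_i\in\{1,2\}$ and $|u_i|\le1/s$. This has probability $\pi=e^{-(1+o(1))s^2/2}$. Choose a subset $A$ of the ambiguous indices, as a function of the ambiguous set, with $|A|s^2=o(\sqrt n)$. Let $\mathcal G$ consist of all $u_i$, the ambiguous set, and $(y_i,v_i)_{i\notin A}$.

Given $\mathcal G$, the labels in $A$ are independent of each other and of $b$. Each takes both values $1,2$ with probability at least $1/(1+e^2)>1/9$. The factors outside $A$ are known. With $F=\sum_{i\notin A}f_i^2$, the posterior of $b$ is $\mathcal N(\hat b,\varpi I)$, where
$$\varpi=\frac h{d'+hF},\qquad\hat b=\varpi\sum_{i\notin A}f_iv_i .$$
Both are zero if $h=0$. Otherwise, given all factors and labels, $\hat b$ is a centered isotropic Gaussian vector with $\mathbb E\|\hat b\|^2=h^2F/(d'+hF)$. Since $d'=(1+o(1))nh^2$ and $F\le(1+\delta)n$ w.o.p.,
$$\|\hat b\|^2\le\frac h{1+h}+o(1)\quad\text{w.o.p.}\tag{14}$$

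Let $\mathbb P_{\mathcal G}$ be the conditional law of $(y_i,v_i)_{i\in A}$, and let $\mathbb Q_{\mathcal G}$ be the same law with $b$ fixed at $\hat b$. Given the labels, the matrix with rows $v_i-\hat bf_i$, $i\in A$, has $d'$ independent columns. They are $\mathcal N(0,I+\varpi f_Af_A^{\mathsf T})$ under $\mathbb P_{\mathcal G}$ and $\mathcal N(0,I)$ under $\mathbb Q_{\mathcal G}$.

Put $\zeta=\varpi\|f_A\|^2$. Since $|f_i|\le2s$ on $A$, we have $d'\zeta^2\le C|A|^2s^4/n=o(1)$. For fixed $q>1$, conditionally on the labels,
$$\mathbb E_{\mathbb P_{\mathcal G}}\Big(\frac{d\mathbb Q_{\mathcal G}}{d\mathbb P_{\mathcal G}}\Big)^q=\Big\{\frac{(1+\zeta)^q}{1+q\zeta}\Big\}^{d'/2}\le e^{d'q^2\zeta^2/4}=1+o(1).$$
Hölder's inequality then gives, for every event $H$,
$$\mathbb P_{\mathcal G}(H)\ge(1-o(1))\,\mathbb Q_{\mathcal G}(H)^{q/(q-1)}.\tag{15}$$

Under $\mathbb Q_{\mathcal G}$ the pairs $(y_i,v_i)$ are independent. Each poses a test between two standard Gaussians whose means are $2s\|\hat b\|$ apart. Its Bayes error is at least $\frac29\Phi(-s\|\hat b\|)$, where $\Phi$ is the normal distribution function. On (14) this is at least a deterministic number
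$$\beta=\exp\Big\{-\frac{s^2}2\Big(\frac h{1+h}+o(1)\Big)\Big\}.$$
By (13) and $h/(1+h)<1$,
$$\pi\beta=e^{-(1+o(1))\Lambda},\qquad\beta\ge e^{-(1/2+o(1))\Lambda}.\tag{16}$$

**Part (a).** Given an estimator $\hat y$, let $\tau_i$ be its best matching permutation on $[n]\setminus\{i\}$, and put $\check y_i=\tau_i^{-1}(\hat y_i)$. This depends only on the data and the other labels. Take $A=\{i\}$ when $i$ is ambiguous, and $A=\emptyset$ otherwise. By (14) and (15),
$$\mathbb P(\check y_i\ne y_i)\ge(1-o(1))\,\pi\beta^{q/(q-1)} .$$
W.o.p. every cluster has at least $n/(2K)$ points. If in addition $\mathcal M\le1/(8K)$, every $\tau_i$ equals the globally optimal permutation. Hence $n^{-1}\sum_i\mathbf 1\{\check y_i\ne y_i\}\le8K\mathcal M$ w.o.p. Take expectations, use (16), and let $q$ be arbitrarily large. The terms $n^{-\omega(1)}$ are negligible because $\Lambda=O(\log n)$.

**Part (b).** By (16), $n\pi\beta\ge n^{\eta/2}$ and $\beta\ge n^{-1/2+\eta/3}$ for large $n$. Let $A$ consist of the first $\lceil n^{\eta/6}/\beta\rceil$ ambiguous indices. This many exist with probability tending to one, and $|A|s^2=o(\sqrt n)$.

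On (14), any estimator labels all of $A$ correctly with $\mathbb Q_{\mathcal G}$-probability at most $(1-\beta)^{|A|}\to0$. Applying (15) to the event of an error shows that the $\mathbb P_{\mathcal G}$-probability also tends to zero. A union bound over the $K!$ relabelings of the estimator finishes the proof. ∎

## D Proofs for Theorems 4 and 5

Let $P=P_{\hat{\mathcal V}}$, and write $X=ZW^{\mathsf T}+\mathcal E$, where $\mathcal E$ is the noise matrix. Since $ZW^{\mathsf T}$ has rank at most $m$,
$$\|ZW^{\mathsf T}(I-P)\|\le\sigma_{m+1}(X)+\|\mathcal E\|\le2\|\mathcal E\| .$$
By (F1) and (F2), w.o.p.
$$\|(I-P)W\|\le C\sigma(1+t).\tag{17}$$

### D.1 Proof of Theorem 4

Let $u$ attain the minimum in (2) for $\hat{\mathcal V}$, and use the same $u$ for $\mathbb R^d$. By (17),
$$\Delta_{jl}^2\le\Delta_{jl}^2(\hat{\mathcal V})+C(1+t)^2(1+\|u\|^2)\le C(1+d/n)\{1+\Delta_{jl}^2(\hat{\mathcal V})\}.$$
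Apply Lemma 6(b) with $D_{jl}^2=c\Delta_{jl}^2/(1+d/n)$. ∎

### D.2 Proof of Theorem 5

We need a perturbation bound that does not involve the condition number of $B$.

**Lemma 9.** *Let $T$ have rank $r$, with $s=\sigma_r(T)$ and with column and row space projectors $P_{\rm c},P_{\rm r}$. Let $Q$ project out the top $r$ right singular vectors of $T+G$. Then*
$$(1-\|G\|^2/s^2)\,\|TQ\|\le\|P_{\rm c}G\|+\|G\|\,\|GP_{\rm r}\|/s .$$

*Proof.* Put $U=T+G$. Then $\|UQ\|\le\|G\|$, and $Q$ commutes with $U^{\mathsf T}U$. Since $T=UP_{\rm r}-GP_{\rm r}$,
$$T^{\mathsf T}UQ=P_{\rm r}QU^{\mathsf T}UQ-(GP_{\rm r})^{\mathsf T}UQ .$$
The left side has norm at least $s\|P_{\rm c}UQ\|\ge s(\|TQ\|-\|P_{\rm c}G\|)$. Because $\|P_{\rm r}Q\|\le\|TQ\|/s$, the right side has norm at most $\|G\|^2\|TQ\|/s+\|GP_{\rm r}\|\|G\|$. ∎

**The projected model.** Scale so that $\mu_*=1$. Then $\|\mu_j\|\le C$ and $\Delta\le C/\sigma$, so $\sigma(1+t)\to0$. Put
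$$d_\perp=\min_{j\ne l}\|(I-P_B)(\mu_j-\mu_l)\|\ge c_1/2 .$$
By (2) and $\sigma_r(B)\ge\sqrt3$, we have $\Delta^2=d_\perp^2/\sigma^2+O(1)$.

Fix a window of size $N$, and condition on a subspace satisfying (17). The projected points are
$$\xi_i=\nu_{y_i}+Af_i+\zeta_i,\qquad\nu_j=P\mu_j,\quad A=PB,\quad\zeta_i=P\varepsilon_i .$$
By (17), the quantities $\|\nu_j-\mu_j\|$, $\|A-B\|$ and $\|P_A-P_B\|$ are all $o(1)$. Let $F,V,O$ have rows $f_i,\nu_{y_i},\zeta_i$, respectively, divided by $\sqrt N$. By (F1), w.o.p. the cluster frequencies are $p_j+o(1)$, and
$$F^{\mathsf T}F=I+o(1),\quad F^{\mathsf T}V=o(1),\quad F^{\mathsf T}O=o(\sigma),\quad\frac1N\sum_i\big(\|f_i\|^4+\|\zeta_i/\sigma\|^4\big)\le C .$$

**Initialization.** Apply Lemma 9 with $T=FA^{\mathsf T}$ and $G=V+O$. Here
$$s\ge\sqrt3-o(1),\quad\|G\|\le1+o(1),\quad\|P_{\rm c}G\|=o(1),\quad\|GP_{\rm r}\|\le\gamma+o(1).$$
So $\|QA\|\le C\gamma$ for large $n$, and hence $\|Q-(I-P_A)\|=\|QP_A\|\le C\gamma$. The points $Q\xi_i$ are thus within $C\gamma$ of $\nu_{y_i}$ in root mean square. By approximate optimality, so are their fitted $K$-means centers.

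Each $\nu_j$ therefore has a fitted center within $C\gamma$, and these centers are distinct when $\gamma$ is small. Under this matching, a mislabeled point has its fitted center at distance at least $c_1/2$ from $\nu_{y_i}$. The initial error fraction is therefore at most $C\gamma^2$.

**Iteration.** Suppose that $g$ has error fraction $\rho\le\rho_0$, for a small constant $\rho_0\le1/2$. Let $H$ be the $N\times N$ projector that subtracts the class means under $g$. It annihilates the matrix with rows $\nu_{g_i}$, so $\|HV\|\le C\sqrt\rho$. By Cauchy–Schwarz, the class means of the $f_i$ have norm at most $C\sqrt\rho+o(1)$. The same bound therefore holds for $\|(I-H)F\|$.

Apply Lemma 9 with $T=HFA^{\mathsf T}$ and $G=H(V+O)$, for which $(T+G)^{\mathsf T}(T+G)=S(g)$. The preceding bounds give
$$\sigma_r(HF)\ge\tfrac34,\qquad s\ge1,\qquad\|G\|\le C(\sqrt\rho+\sigma),\qquad\|P_{\rm c}G\|\le C\sqrt\rho+o(\sigma).$$
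Since $\sigma^2=o(\sigma)$, we obtain $\|QA\|\le C\sqrt\rho+o(\sigma)$. It follows that $\|Q-(I-P_A)\|$ and $\|Q(\hat\nu_a-\nu_a)\|$ are at most $C\sqrt\rho+o(1)$. An error at $i$ in the next round therefore forces
$$\|\zeta_i\|+\{C\sqrt\rho+o(\sigma)\}\|f_i\|\ge d_\perp/2-C\sqrt\rho-o(1)\ge c.\tag{18}$$
By the fourth moment bound, the next error fraction is at most $C(\sigma^4+\rho^2)\le C\sigma^4+\rho/2$.

Choose $\gamma$ so that the initial error is at most $\rho_0$. After $\lceil\log_2n\rceil$ rounds, $\rho\le C\sigma^4+1/(2n)$. Since $N\rho$ is an integer and $N\le n$, this implies $\rho\le2C\sigma^4$. In the last round, (18) becomes
$$\|\zeta_i\|/\sigma+\eta_n\|f_i\|\ge(1-o(1))\Delta/2$$
for a deterministic sequence $\eta_n\to0$. So either $\|f_i\|\ge\Delta/\sqrt{\eta_n}$ or $\|\zeta_i\|/\sigma\ge(1-o(1))\Delta/2$. By (F4), this has probability at most $e^{-(1-o(1))\Delta^2/8}$.

Every window has error fraction $o(1)$ w.o.p., so the alignment step is correct. This proves the risk bound, and exact recovery follows from $\mathbb P(\mathcal M>0)\le n\,\mathbb E\,\mathcal M$. ∎
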